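# Convex Relaxation for Optimal Power Flow Problem: A Short Proof for Weakly-Cyclic Networks with Cycles of Size 3

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits the semidefinite programming (SDP) relaxation of the optimal power flow (OPF) problem. Madani, Sojoudi and Lavaei proved that the relaxation is exact for weakly-cyclic networks with cycles of size 3, if the lines have nonnegative resistance and reactance and their capacities are imposed on voltage differences. Their theorem requires that reactive power have no lower limits in the lossless case, and that active power have no lower limits and reactive power no limits in the lossy case. We give a short constructive proof under the same hypotheses. After a star-delta transformation, the voltages of each triangle come from one scalar equation, which has a root by the intermediate value theorem. No duality or analysis of phase angles is needed, and one construction serves both cases.**

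## I. Introduction

The optimal power flow (OPF) problem asks for the cheapest generation schedule compatible with the physics and the operating limits of a power network. Its constraints are quadratic in the bus voltages, so it has a natural relaxation by semidefinite programming (SDP) [2], [3]. The papers [4] and [5] establish the exactness of this relaxation for acyclic networks when suitable lower limits on power are absent; see [6] for a survey. The paper [7] shows that exactness can fail on a single triangle with a limit on apparent power.

Madani, Sojoudi and Lavaei [1, Theorem 2] found that limits on voltage differences behave better. Under the conditions recalled in Theorem 1 below, the relaxation is then exact for every weakly-cyclic network with cycles of size 3. Their proof, the only one known to us, sets up an auxiliary SDP, assigns multipliers to all of its constraints and computes the dual matrix. A case analysis of the phases of three entries shows that this matrix cannot have rank 1, and complementary slackness then bounds the rank of the primal solution.

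In this work, the voltages are constructed directly from any feasible point of the relaxation. The auxiliary problem, the multipliers and the phase analysis disappear, together with the question of whether optimal multipliers exist. They are replaced by Lemma 1, whose proof uses a matrix square root, the Cauchy–Schwarz inequality and the intermediate value theorem. No result of [1] is invoked.

Several ingredients have earlier sources. Rounding a real positive semidefinite matrix to the square roots of its diagonal entries is the device of [8] and [9]. Primal recovery line by line is known for trees [6, Section III-A]. The star-delta transformation is due to Kennelly [10]. Our scalar equation is a form of the self-consistency equation for Kuramoto oscillators [11], [12], which the paper [13] uses for rank-one couplings. Joining local solutions by aligning their phases is standard and also appears in [1]. The contribution here is the observation that a positive semidefinite matrix guarantees a root of this scalar equation, and that the resulting voltages increase none of the relaxed voltage differences.

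**Notations:** $\mathbb{H}^n_+$ is the set of $n\times n$ positive semidefinite Hermitian matrices, and $\mathbf A\succeq\mathbf B$ means that $\mathbf A-\mathbf B$ is positive semidefinite. The operators $\mathrm{Re}\{\cdot\}$ and $\mathrm{Im}\{\cdot\}$ act entrywise. We write $\mathrm i$ for the imaginary unit, $(\cdot)^T$ for the transpose, $(\cdot)^*$ for the conjugate transpose, and $\mathbf e_k$ for the $k$-th standard basis vector.

**Definitions:** All graphs are finite and simple. A *triangle* is a cycle of size 3, and a *bridge* is an edge that lies on no cycle.

## II. Optimal Power Flow

We use the model of [1]. The network has buses $\mathcal N=\{1,\dots,n\}$ and lines $\mathcal L$, and $\mathcal N(k)$ is the set of neighbors of bus $k$. The data are as follows:

- Line $(k,l)$ has admittance $y_{kl}=y_{lk}$. Its resistance and reactance are nonnegative, so $y_{kl}^*=g_{kl}+b_{kl}\mathrm i$ with $g_{kl},b_{kl}\ge0$. The network is *lossless* if all $g_{kl}$ vanish.
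- Bus $k$ has a load $P_{D_k}+Q_{D_k}\mathrm i$ and a nondecreasing convex generation cost $f_k:\mathbb R\to\mathbb R$.
- The limits on voltage magnitudes are finite and nonnegative. All other limits may be infinite.

### A. Convex relaxation

For a Hermitian matrix $\mathbf W$, define the real linear functions $P_k$ and $Q_k$ by

$$P_k(\mathbf W)+Q_k(\mathbf W)\,\mathrm i=\sum_{l\in\mathcal N(k)}(W_{kk}-W_{kl})\,y_{kl}^*. \tag{1}$$

The *SDP relaxation* minimizes $\sum_k f_k\big(P_{D_k}+P_k(\mathbf W)\big)$ over $\mathbf W\in\mathbb H^n_+$ subject to

$$P_k^{\min}\le P_{D_k}+P_k(\mathbf W)\le P_k^{\max}, \tag{2a}$$

$$Q_k^{\min}\le Q_{D_k}+Q_k(\mathbf W)\le Q_k^{\max}, \tag{2b}$$

$$(V_k^{\min})^2\le W_{kk}\le (V_k^{\max})^2, \tag{2c}$$

$$W_{kk}+W_{ll}-2\,\mathrm{Re}\{W_{kl}\}\le(\Delta V_{kl}^{\max})^2, \tag{2d}$$

for all buses $k$ and lines $(k,l)$. The *OPF problem* is the same optimization restricted to the matrices $\mathbf W=\mathbf V\mathbf V^*$, where $\mathbf V\in\mathbb C^n$ is the vector of bus voltages. For these matrices, (2d) reads $|V_k-V_l|\le\Delta V_{kl}^{\max}$. As in [1], the relaxation is called *exact* if it has an optimal solution of the form $\mathbf V\mathbf V^*$.

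### B. Exactness of the relaxation

**Definition 1.** *A network is weakly cyclic if no line lies on two different cycles.*

**Theorem 1** ([1, Theorem 2]). *Consider a weakly-cyclic network whose cycles all have size 3. Assume that one of the following conditions holds:*

a) *The network is lossless, and $Q_k^{\min}=-\infty$ for all $k\in\mathcal N$.*

b) *$P_k^{\min}=Q_k^{\min}=-\infty$ and $Q_k^{\max}=+\infty$ for all $k\in\mathcal N$.*

*Then, for every feasible point of the SDP relaxation, the OPF problem has a feasible point of no greater cost. In particular, the relaxation is exact whenever it is feasible.*

The next section contains the entire proof.

## III. Recovery of a Rank-1 Solution

We move from a feasible matrix $\mathbf W$ to a matrix $\mathbf V\mathbf V^*$ by a correction of the following kind.

**Definition 2.** *A Hermitian matrix $\mathbf D$ is admissible for a network if, for all buses $k$ and lines $(k,l)$,*

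$$D_{kk}=0,\qquad \mathrm{Re}\{D_{kl}\}\ge0,\qquad \sum_{m\in\mathcal N(k)}b_{km}\,\mathrm{Im}\{D_{km}\}=0. \tag{3}$$

### A. Construction of the voltages

**Lemma 1.** *Let $\mathbf W\in\mathbb H^r_+$, and let $\boldsymbol\beta\in\mathbb R^r$ have nonnegative entries. There is a vector $\mathbf V\in\mathbb C^r$ such that $\mathbf D=\mathbf V\mathbf V^*-\mathbf W$ has zero diagonal, $\mathrm{Re}\{\mathbf D\}$ has nonnegative entries, and $\mathrm{Im}\{\mathbf D\}\boldsymbol\beta=0$.*

*Proof:* Write $\mathbf W=\mathbf U\mathbf U^*$ with $\mathbf U$ square. After multiplying $\mathbf U$ on the right by a unitary matrix, we have $\mathbf U^*\boldsymbol\beta=\sigma\mathbf e_1$ with $\sigma\ge0$. Let $\mathbf u=\mathbf x+\mathbf s\,\mathrm i$ be the first column of $\mathbf U$, with $\mathbf x$ and $\mathbf s$ real. Then $\mathbf u^*\boldsymbol\beta=\sigma$, $\mathbf W\boldsymbol\beta=\sigma\mathbf u$ and $\mathbf W\succeq\mathbf u\mathbf u^*$. Taking real and imaginary parts gives

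$$\mathbf x^T\boldsymbol\beta=\sigma,\qquad \mathbf s^T\boldsymbol\beta=0,\qquad \mathrm{Im}\{\mathbf W\}\boldsymbol\beta=\sigma\mathbf s,\qquad \mathrm{Re}\{\mathbf W\}\succeq\mathbf x\mathbf x^T+\mathbf s\mathbf s^T. \tag{4}$$

For $t\in[0,1]$, the matrix $\mathbf M(t)=\mathrm{Re}\{\mathbf W\}-t^2\mathbf s\mathbf s^T$ satisfies $\mathbf M(t)\succeq\mathbf x\mathbf x^T$. Put $a_k(t)=\sqrt{M_{kk}(t)}$, so that $a_k(t)\ge x_k$. The continuous function $t\,\mathbf a(t)^T\boldsymbol\beta$ vanishes at $t=0$ and is at least $\mathbf x^T\boldsymbol\beta=\sigma$ at $t=1$. Hence some $t\in[0,1]$ solves

$$t\,\mathbf a(t)^T\boldsymbol\beta=\sigma. \tag{5}$$

Fix this $t$ and set

$$\mathbf V=\mathbf a+t\,\mathbf s\,\mathrm i .$$

Then $\mathrm{Re}\{\mathbf D\}=\mathbf a\mathbf a^T-\mathbf M$. This matrix has zero diagonal, and its entries are nonnegative because $\mathbf M\succeq0$ implies $M_{kl}\le a_ka_l$. Finally, (4) and (5) give

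$$\mathrm{Im}\{\mathbf D\}\boldsymbol\beta=t\,(\mathbf s\mathbf a^T-\mathbf a\mathbf s^T)\boldsymbol\beta-\sigma\mathbf s=0. \qquad\square$$

### B. Weakly-cyclic networks

**Lemma 2.** *Consider a weakly-cyclic network whose cycles all have size 3. For every $\mathbf W\in\mathbb H^n_+$, there is a vector $\mathbf V\in\mathbb C^n$ such that $\mathbf D=\mathbf V\mathbf V^*-\mathbf W$ is admissible.*

*Proof:* Suppose first that the network is a single line or a triangle. Lemma 1 gives the first two conditions in (3), and the third follows from the choice of $\boldsymbol\beta$:

- For a single line, take $\boldsymbol\beta=\mathbf e_2$. Then $\mathrm{Im}\{D_{12}\}=0$.
- For a triangle in which some $b_{kl}$ vanishes, say $b_{12}=0$, take $\boldsymbol\beta=\mathbf e_3$. Then $\mathrm{Im}\{D_{13}\}=\mathrm{Im}\{D_{23}\}=0$, so every term of the sums in (3) is zero.
- For any other triangle, take $\boldsymbol\beta=(1/b_{23},\,1/b_{13},\,1/b_{12})^T$ and $c=b_{12}b_{13}b_{23}$. Then $b_{km}=c\beta_k\beta_m$ for $k\ne m$, so the sum in (3) equals $c\beta_k\,(\mathrm{Im}\{\mathbf D\}\boldsymbol\beta)_k=0$.

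In general, the lines are partitioned into bridges and triangles, which we call *blocks*. Choose a local vector for each block as above, using the corresponding principal submatrix of $\mathbf W$. In each connected component, start from one bus $k$ with $V_k=\sqrt{W_{kk}}$, and repeatedly attach an unused block that meets the part already built.

The new block meets that part in only one bus. Otherwise, one of its lines and a path in the earlier part would form a cycle other than the block itself, which is impossible. At the common bus, the old and new voltages have the same magnitude. Multiply the new local vector by a scalar of modulus 1 to make them agree. This leaves its products $V_kV_l^*$ unchanged.

The resulting vector $\mathbf V$ satisfies (3) on each block. Summing the third condition over the blocks containing bus $k$ gives (3) for the whole network. □

*Proof of Theorem 1:* Let $\mathbf W$ be feasible, and take $\mathbf V\mathbf V^*=\mathbf W+\mathbf D$ from Lemma 2. By the first two conditions in (3), adding $\mathbf D$ preserves (2c) and (2d). By (1) and (3), the injections change by

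$$P_k(\mathbf D)=-\sum_{l\in\mathcal N(k)}g_{kl}\,\mathrm{Re}\{D_{kl}\}\le0, \tag{6a}$$

$$Q_k(\mathbf D)=-\sum_{l\in\mathcal N(k)}\big(b_{kl}\,\mathrm{Re}\{D_{kl}\}+g_{kl}\,\mathrm{Im}\{D_{kl}\}\big). \tag{6b}$$

In case (a), $P_k(\mathbf D)=0$ and $Q_k(\mathbf D)\le0$, and reactive power has no lower limit. In case (b), active power has no lower limit and reactive power is unconstrained. Thus $\mathbf V\mathbf V^*$ satisfies (2a) and (2b) in both cases. By (6a), its cost is at most that of $\mathbf W$.

The feasible set of the relaxation is closed, and it is bounded by (2c) and $\mathbf W\succeq0$. If it is nonempty, an optimal $\mathbf W$ exists, and the corresponding $\mathbf V\mathbf V^*$ is optimal too. □

**Remark 1.** *The identity $b_{km}=c\beta_k\beta_m$ is the star-delta transformation. It replaces the susceptances of a triangle by a star whose center has a voltage proportional to $\boldsymbol\beta^T\mathbf V$. Lemma 1 uses this fictitious bus as the phase reference.*

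**Remark 2.** *Shunt elements do not affect the proof, since they contribute only multiples of $W_{kk}$ to (1). The construction also preserves the optional constraint $\mathrm{Re}\{W_{kl}\}>0$ mentioned in [1].*

### C. Example on a three-bus network

Consider a lossless triangle with all $b_{kl}=1$, so that $\boldsymbol\beta=(1,1,1)^T$. Let

$$\mathbf W=\mathbf u\mathbf u^*+0.0875\,\mathbf z\mathbf z^T,\qquad \mathbf u=(1,\ 0.7+0.65\mathrm i,\ 0.7-0.65\mathrm i)^T,\qquad \mathbf z=(0,1,-1)^T.$$

This matrix has rank 2 and unit diagonal, and $\sigma=2.4$. Equation (5) has the root $t=12/13$, which gives $\mathbf V=(1,\ 0.8+0.6\mathrm i,\ 0.8-0.6\mathrm i)^T$ and

$$D_{12}=D_{31}=0.1+0.05\mathrm i,\qquad D_{23}=0.3+0.05\mathrm i.$$

The correction sends $0.05$ units of active power around the triangle. The active injections stay fixed, and the left side of (2d) decreases on every line. However, the active flow on line $(2,3)$ rises from $0.91$ to $0.96$. The construction therefore need not preserve a capacity imposed on active flow.

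## IV. Injection Region and Low-Rank Solutions

Two other results of [1] follow quickly from the same construction. Neither is needed for Theorem 1.

### A. Injection region

Let $\mathcal P_c$ be the convex set of vectors $(P_1(\mathbf W),\dots,P_n(\mathbf W))$, where $\mathbf W\in\mathbb H^n_+$ satisfies (2c) and (2d). Let $\mathcal P\subseteq\mathcal P_c$ be the subset obtained from the matrices $\mathbf W=\mathbf V\mathbf V^*$. The *Pareto front* of a set consists of its minimal points in the componentwise order.

**Corollary 1** ([1, Theorem 5]). *For a weakly-cyclic network whose cycles all have size 3, the sets $\mathcal P$ and $\mathcal P_c$ have the same Pareto front. If the network is also lossless, then $\mathcal P=\mathcal P_c$.*

*Proof:* By Lemma 2 and (6a), for every $\mathbf p\in\mathcal P_c$ there is a point $\mathbf p'\in\mathcal P$ with $\mathbf p'\le\mathbf p$, and $\mathbf p'=\mathbf p$ in the lossless case. Both claims follow because $\mathcal P\subseteq\mathcal P_c$. □

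### B. Low-rank solutions

**Corollary 2.** *Suppose that deleting a set of buses $\mathcal S$ leaves a weakly-cyclic network whose cycles all have size 3. If condition (a) or (b) of Theorem 1 holds for the original network and its relaxation is feasible, then the relaxation has an optimal solution of rank at most $|\mathcal S|+1$.*

*Proof:* Let $\mathbf W=\mathbf U\mathbf U^*$ be optimal, and let $\boldsymbol\Pi$ be the orthogonal projector onto the span of the vectors $\mathbf U^*\mathbf e_k$, $k\in\mathcal S$. The matrix $\mathbf W'=\mathbf U(\mathbf I-\boldsymbol\Pi)\mathbf U^*$ is positive semidefinite and vanishes on the rows and columns indexed by $\mathcal S$. Apply Lemma 2 to $\mathbf W'$ on the remaining network, and extend $\mathbf V$ by zero on $\mathcal S$.

The matrix $\mathbf D=\mathbf V\mathbf V^*-\mathbf W'$ is then admissible for the original network. As in the proof of Theorem 1, $\mathbf W+\mathbf D=\mathbf U\boldsymbol\Pi\mathbf U^*+\mathbf V\mathbf V^*$ is feasible and optimal. Its rank is at most $|\mathcal S|+1$. □

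**Remark 3.** *If deleting $\mathcal S$ leaves a forest, all blocks are bridges, so $D_{kl}$ is real and nonnegative on every line. The rank bound then also holds when (a) or (b) is replaced by $P_k^{\min}=Q_k^{\min}=-\infty$ for all $k$. Such a correction also preserves the constraints $\mathrm{Re}\{(W_{kk}-W_{kl})y_{kl}^*\}\le P_{kl}^{\max}$ and $\mathrm{Im}\{W_{kl}\}\le\mathrm{Re}\{W_{kl}\}\tan\theta_{kl}^{\max}$, where $0\le\theta_{kl}^{\max}<\pi/2$. This recovers [1, Theorem 7].*

## V. Conclusions

The exactness theorem of Madani, Sojoudi and Lavaei for weakly-cyclic networks with cycles of size 3 has been proved under its original hypotheses, without duality. The proof solves one scalar equation for each triangle or bridge and then aligns the phases of the local solutions. Lemma 1 holds in every dimension. The cycle size matters because the three positive susceptances of a triangle can always be written in product form.
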